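# A ONE-SUBSTITUTION PROOF OF THE CONSERVATION LAW FOR CURVATURE-CORRECTED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a deep linear network, any continuous-time update orthogonal to the network's symmetry directions conserves the differences between the Gram matrices of adjacent layers. We prove this theorem of Huh, for all depths, widths and ranks, by one substitution and the product rule: each entry of the conclusion is an instance of the hypothesis. Earlier arguments were already short. Ours is a specialization of the known symmetry argument that saves one step. The saving is larger in the application to curvature correction, where we read off the natural, fractional and damped updates from eigenvectors of the Gauss–Newton matrix. This gives their conservation law and, for whitened inputs and aligned singular vectors, their mode dynamics at every depth, with no Lagrange multipliers or matrix equations.

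## 1 INTRODUCTION

Many weight configurations of a deep network compute the same function, so the loss alone does not determine the weights that training produces. Conservation laws supply part of the missing information. Gradient flow in linear networks preserves the imbalance between adjacent layers (Saxe et al., 2013; Arora et al., 2018), and a neuron-wise version of this law holds in ReLU networks (Du et al., 2018). Huh (2020) extended the linear law to every update orthogonal to the symmetry directions, including natural gradient descent (Amari, 1998).[^1]

Later work placed such laws in general theories of symmetry (Kunin et al., 2021; Głuch & Urbanke, 2021; Zhao et al., 2023; Nguyen & Montúfar, 2026) and studied their completeness and their extension to other flows (Marcotte et al., 2023; 2024). How little is needed to prove the law itself and apply it to curvature correction?

We approach this question by working with one pair of neurons at a time, and then with one eigenvector at a time.

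**Our contribution** We give the following arguments.

1. We prove Huh's theorem in full by one substitution into its hypothesis. The same line gives a necessary and sufficient condition for conservation. The gain over the shortest earlier arguments is small and involves no new mechanism; Section 2 gives the comparison.

2. We verify the hypothesis in one line for every preconditioner that is a function of the full Gauss–Newton matrix.

3. For whitened inputs and aligned singular vectors, we derive the mode dynamics of all these rules together, without solving a constrained optimization problem. An example shows that curvature correction, which preserves the path of each mode, need not preserve the path of the whole network.

[^1]: Theorem and equation numbers attributed to Huh refer to the manuscript version, *Curvature-corrected learning dynamics in deep linear neural networks*.

## 2 SETUP AND NOTATIONS

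A linear network of depth $d$ has weights $\boldsymbol w=(w_1,\dots,w_d)$, with $w_i\in\mathbb R^{N_i\times N_{i-1}}$, and computes the map $\bar w=w_d\cdots w_1$. Given a target map $\bar w_*$ and an input correlation matrix $\Sigma_x$, its loss is

$$L=\tfrac12\operatorname{Tr}[\Delta\Sigma_x\Delta^\top],\qquad \Delta\equiv\bar w-\bar w_*.$$

The dot product of two vectors, matrices or weight arrays is the sum of the products of corresponding entries. The matrix $E_{ab}$ has a one in position $(a,b)$ and zeros elsewhere, with its size set by context.

**Gradient and Hessian$_+$** The Jacobian of $\boldsymbol w\mapsto\bar w$ acts by

$$J\dot{\boldsymbol w}=\sum_{i=1}^d w_d\cdots w_{i+1}\,\dot w_i\,w_{i-1}\cdots w_1. \tag{1}$$

The gradient and the Gauss–Newton matrix, or Hessian$_+$, are

$$\boldsymbol g=J^\top(\Delta\Sigma_x),\qquad \boldsymbol H_+\dot{\boldsymbol w}=J^\top\big((J\dot{\boldsymbol w})\Sigma_x\big). \tag{2}$$

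The operator $\boldsymbol H_+$ is symmetric and positive semi-definite.

**Null directions and conservation laws** Fix a hidden layer $1\le i<d$. Each matrix $m\in\mathbb R^{N_i\times N_i}$ defines a *null direction*, supported on the $i$-th and $(i+1)$-th weight matrices:

$$\boldsymbol n_i(m)\equiv(0,\dots,0,\ mw_i,\ -w_{i+1}m,\ 0,\dots,0).$$

Its two contributions to (1) cancel, so $J\boldsymbol n_i(m)=0$.

For a neuron $a$ of this layer, let $u_a$ be its incoming weights (row $a$ of $w_i$) and $v_a$ its outgoing weights (column $a$ of $w_{i+1}$). The direction $\boldsymbol n_i(E_{ab})$ moves $u_a$ along $u_b$, moves $v_b$ along $-v_a$, and changes nothing else.

**Theorem 1** (Huh, 2020). *Let $\boldsymbol w(t)$ be a differentiable trajectory with $\dot{\boldsymbol w}\cdot\boldsymbol n_i(m)=0$ for every hidden layer $i$ and every matrix $m$. Then*

$$\frac{d}{dt}\big(w_iw_i^\top-w_{i+1}^\top w_{i+1}\big)=0,\qquad 1\le i<d. \tag{3}$$

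*Proof.* The $(a,b)$ entry of the left side is

$$\frac{d}{dt}(u_a\cdot u_b-v_a\cdot v_b)=\dot u_a\cdot u_b+\dot u_b\cdot u_a-\dot v_b\cdot v_a-\dot v_a\cdot v_b=\dot{\boldsymbol w}\cdot\boldsymbol n_i(E_{ab}+E_{ba}), \tag{4}$$

which is zero by hypothesis. ∎

This is Huh's Theorem 1 at full strength. Its hypothesis is stated for sums $\sum_i\boldsymbol n_i(m_i)$ with arbitrary $m_i$, which is equivalent to ours by linearity. Updates orthogonal to the entire kernel of $\boldsymbol H_+$ are also covered, because that kernel contains every null direction.

Identity (4) holds along any differentiable trajectory, and the matrices $E_{ab}+E_{ba}$ span the symmetric matrices. Hence **(3) holds if and only if $\dot{\boldsymbol w}\cdot\boldsymbol n_i(m)=0$ for all $i$ and all symmetric $m$.**

**Relation to earlier proofs** The shortest earlier arguments we know follow one of two routes.

- *The matrix route.* Huh writes the hypothesis as $\sum_i\operatorname{Tr}[A_im_i]=0$, where $A_i=w_i\dot w_i^\top-\dot w_{i+1}^\top w_{i+1}$, and leaves the rest to the reader. One uses non-degeneracy of the trace pairing to get $A_i=0$, adds the transposed equation, and applies the product rule. The last two steps are those of Arora et al. (2018).

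- *The symmetry route.* One shows that each symmetric generator $m$ conserves a quadratic function, identifies that function as $\operatorname{Tr}[(w_iw_i^\top-w_{i+1}^\top w_{i+1})m]$, and varies $m$ to recover the matrix (Zhao et al., 2023; Marcotte et al., 2024).

Our proof is the second route with $m$ chosen at the outset, so that nothing remains to be recovered at the end. It has no intermediate statement and no trace manipulation. Each entry takes one differentiation and one scalar instance of the hypothesis. The underlying idea, that the gradient of the conserved quantity is a symmetry direction, belongs to the works above and to Kunin et al. (2021). The entrywise quantities and their gradients also appear in Marcotte et al. (2023), where they are used to count independent laws.

## 3 LEARNING DYNAMICS

We now apply the theorem to curvature-corrected updates (Section 3.1), examine the resulting motion of the input-output map (Section 3.2), and locate the step that fails under block-diagonal approximation (Section 3.3).

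### 3.1 PARAMETER DYNAMICS

For any function $\varphi:[0,\infty)\to\mathbb R$, let $\varphi(\boldsymbol H_+)$ be the symmetric operator that acts as multiplication by $\varphi(\lambda)$ on the $\lambda$-eigenspace of $\boldsymbol H_+$. With learning rate $\eta>0$, consider the rule

$$\dot{\boldsymbol w}=-\eta\,\varphi(\boldsymbol H_+)\,\boldsymbol g. \tag{5}$$

It includes all of Huh's rules other than the block-diagonal ones:

| Rule | $\varphi(\lambda)$ for $\lambda>0$ | $\varphi(0)$ |
|---|---|---|
| Gradient descent | $1$ | $1$ |
| Natural gradient descent (NGD) | $\lambda^{-1}$ | $0$ |
| Fractional NGD, $q\ge1$ | $\lambda^{-1/q}$ | $0$ |
| Damped NGD, $\epsilon>0$ | $(1+\epsilon)/(\lambda+\epsilon)$ | $(1+\epsilon)/\epsilon$ |

The choice $\varphi(0)=0$ is the Moore–Penrose convention. It selects the minimum-norm solution of $\boldsymbol H_+^{1/q}\dot{\boldsymbol w}+\eta\boldsymbol g=0$.

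**Conservation** If $J\boldsymbol n=0$, then (2) gives $\boldsymbol H_+\boldsymbol n=0$ and $\boldsymbol g\cdot\boldsymbol n=0$. Therefore

$$\dot{\boldsymbol w}\cdot\boldsymbol n=-\eta\,\boldsymbol g\cdot\varphi(\boldsymbol H_+)\boldsymbol n=-\eta\,\varphi(0)\,\boldsymbol g\cdot\boldsymbol n=0. \tag{6}$$

This is Huh's observation for the pseudo-inverse, applied to an arbitrary $\varphi$. Together with Theorem 1, it proves the following.

**Corollary 2.** *Every differentiable solution of (5) obeys (3), for any $\varphi$, any input correlation and any initial weights.*

**Singular modes** Suppose now that $\Sigma_x=I$ and that the weights are *aligned*. This means that, in some fixed orthonormal bases of the layers, $\bar w_*$ and all the $w_i$ are diagonal, possibly rectangular. Passing to these bases preserves the loss and the dot product, so we work in them.

Let $r=\min_{0\le i\le d}N_i$. For a mode $a\le r$, define

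$$\sigma_i=(w_i)_{aa},\qquad \sigma_\Delta=\Delta_{aa},\qquad j_i=\prod_{k\ne i}\sigma_k,\qquad \|j\|^2=\sum_i j_i^2,$$

suppressing the index $a$. By (1), the $i$-th component of $J^\top E_{aa}$ is

$$(w_d\cdots w_{i+1})^\top E_{aa}\,(w_{i-1}\cdots w_1)^\top.$$

For $a\le r$ this equals $j_iE_{aa}$. For $a>r$ it is zero, since one of the two products passes through a layer with no $a$-th coordinate.

Put $\boldsymbol j^a\equiv J^\top E_{aa}$ for $a\le r$. Substituting into (1) gives $J\boldsymbol j^a=\|j\|^2E_{aa}$. Since $\Delta$ is diagonal, (2) becomes

$$\boldsymbol g=\sum_{a\le r}\Delta_{aa}\,\boldsymbol j^a,\qquad \boldsymbol H_+\boldsymbol j^a=\|j\|^2\,\boldsymbol j^a.$$

The gradient is thus already expanded in eigenvectors of $\boldsymbol H_+$, and applying $\varphi(\boldsymbol H_+)$ term by term proves the next statement.

**Proposition 3.** *If $\Sigma_x=I$, then at any aligned configuration the update (5) is diagonal in the same bases. Entries of index greater than $r$ have zero velocity, and each mode $a\le r$ obeys*

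$$\dot\sigma_i=-\eta\,\sigma_\Delta\,\varphi(\|j\|^2)\,j_i. \tag{7}$$

The four rows of the table give Huh's equations (6), (12), (14) and (18). The original derivation for NGD, written out for $d=2$, introduces two matrix Lagrange multipliers, merges them by a change of variables, and solves the resulting matrix equation mode by mode. None of these steps is needed here.

### 3.2 MAP DYNAMICS

We remain in the setting of Proposition 3. The strength $\bar\sigma=\prod_i\sigma_i$ of a mode evolves by

$$\dot{\bar\sigma}=\sum_i j_i\dot\sigma_i=-\eta\,\sigma_\Delta\,\|j\|^2\varphi(\|j\|^2).$$

**The path of one mode** Assume that $\varphi$ is positive and continuous on $(0,\infty)$, as it is for every rule in the table. Along a solution of (7), on any interval where $j\neq0$, the clock

$$\tau(t)=\int_{t_0}^t\varphi(\|j(s)\|^2)\,ds$$

has a positive derivative. In this clock, (7) reads $d\sigma_i/d\tau=-\eta\sigma_\Delta j_i$, which is the gradient descent equation. The mode therefore moves along its gradient descent path, and $\varphi$ affects only its speed.

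**The path of the network** Different modes have different clocks, so this conclusion does not extend to the full weights. Take $d=2$, with $w_1=w_2=\operatorname{diag}(1,2)$ and $\bar w_*=\operatorname{diag}(2,5)$. Both modes have $\sigma_\Delta=-1$, while their values of $\|j\|^2$ are $2$ and $8$. Equation (7) gives

$$\dot w_1=\eta\operatorname{diag}(1,2)\quad\text{(gradient descent)},\qquad \dot w_1=\eta\operatorname{diag}(\tfrac12,\tfrac14)\quad\text{(NGD)}.$$

Both rules obey (3), yet they leave the same point in different directions. The statement that curvature correction preserves the learning path should therefore be read mode by mode. Differences between the two full trajectories were also noted by Zhang et al. (2019) and Kerekes et al. (2021).

### 3.3 EFFECT OF LAYER-RESTRICTED APPROXIMATION

Equation (6) uses $\boldsymbol H_+\boldsymbol n=0$, and the block-diagonal part of $\boldsymbol H_+$ need not have this property. For two nonzero scalar weights and $\Sigma_x=1$, Huh's block-diagonal NGD is $\dot\sigma_i=-\eta\sigma_\Delta/(2j_i)$. Identity (4) still applies, and gives the drift

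$$\frac{d}{dt}(\sigma_1^2-\sigma_2^2)=-\frac{\eta\,\sigma_\Delta}{\sigma_1\sigma_2}\,(\sigma_1^2-\sigma_2^2).$$

Any existing imbalance thus grows while a positive product $\sigma_1\sigma_2$ rises toward its target, in agreement with the diverging paths that Huh found.

## 4 IMPLICIT BIAS FOR REGULARIZATION

**Weight balance** Each entry in (4) uses only one null direction, so the proof still applies when only some of the symmetries are present.

Consider a ReLU network without biases, trained with squared loss on a finite dataset. Let $J$ now be the Jacobian of its outputs on the training inputs. Up to normalization, $\boldsymbol H_+=J^\top J$, and $\boldsymbol g$ is $J^\top$ applied to the residuals.

The rescaling $(u_a,v_a)\mapsto(e^su_a,e^{-s}v_a)$ leaves the outputs unchanged. Wherever the outputs are differentiable in the weights, this gives $J\boldsymbol n_i(E_{aa})=0$. Applying (6), and then (4) with $a=b$, yields

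$$\frac{d}{dt}\big(\|u_a\|^2-\|v_a\|^2\big)=0$$

along any differentiable solution of (5), at every time when the outputs are differentiable in the weights. Summing over $a$ gives the same statement for $\|w_i\|_{\rm Frob}^2-\|w_{i+1}\|_{\rm Frob}^2$, the case that Huh's manuscript left for numerical confirmation.

For gradient flow this law is due to Du et al. (2018), who also treat points of non-differentiability. For conservation laws of natural gradient flow, see also Marcotte et al. (2024).

## 5 CONCLUSION

Each entry of the conservation law of deep linear networks is the orthogonality hypothesis evaluated at $m=E_{ab}+E_{ba}$. This reduces the proof to the single line (4), a modest shortening of arguments that were already brief. The application to curvature correction needs only the action of $\varphi(\boldsymbol H_+)$ on eigenvectors. The null directions give the conservation law in general, and the vectors $\boldsymbol j^a$ give the mode dynamics for whitened inputs and aligned weights.
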